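# A Threshold for the Gap Between Features and Proxies in Softmax-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based metric learning assumes that training brings each feature vector close to the proxy of its class. We study this assumption at the local minimizers of the normalized softmax loss, with $C$ classes, dimension $D$ and logit scale $\beta$. It has a threshold at $\beta\asymp\sqrt{D\log D}$. If $\beta^2\le\frac1{20}D\log D$, then at every local minimizer every feature is within $O(D^{-1/10})$ of its proxy, whatever the number of classes. If $\beta^2=300D\log D$, then for infinitely many $D$ there are local minimizers at which some features are asymptotically orthogonal to their own proxies. These examples use $e^{O(\beta)}$ classes, and $e^{\Omega(\beta)}$ classes are necessary. Finally, a trainable bias makes the gap exactly zero at every local minimizer, for all $C$ and all $\beta<(D-1)/2$.

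**keywords:** Deep Metric Learning, Softmax Loss, Proxy, Neural Collapse, Local Minimizer

# Chapter 1. Introduction

Deep metric learning places data on a sphere so that distance reflects meaning. Pair-based losses compare samples with each other. Proxy-based losses are cheaper, because they compare each sample with one trainable vector per class. The usual justification for this replacement needs every feature to lie close to its proxy [2].

Lee [1] asked when training with the softmax loss really has this outcome, and showed that for fixed proxies the best position of a feature can be nearer to a wrong proxy. In training, however, the proxies move too. The question is whether a large gap can survive at a point where joint training stops. Existing guarantees for local minimizers need more dimensions than classes, whereas face verification and retrieval have far more classes than dimensions.

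We answer the question for unconstrained features, up to constant factors in the thresholds. As $D\to\infty$ with $\beta=o(D)$, a gap of constant size at a local minimizer requires both

$$\beta\gtrsim\sqrt{D\log D}\qquad\text{and}\qquad\log C\gtrsim\beta$$

(Theorem 2). A gap of $\sqrt2-o(1)$ occurs with both quantities at these orders (Theorem 1). The cause is the customary removal of the bias from the last layer. When the bias is restored, features and proxies coincide (Theorem 3).

# Chapter 2. Related Works

## 2.1 Basic Concepts and Notations

Let $D\ge3$ and $C\ge2$, and let all classes have the same number of samples. As in the unconstrained features model [3], the features $f_{c,i}$ and proxies $w_c$ are free unit vectors in $\mathbb R^D$.

**Definition 1.** *For a scale $\beta>0$ and biases $\tau\in\mathbb R^C$, put*
$$\ell_c(f)=-\log\frac{\exp(\beta w_c\cdot f+\tau_c)}{\sum_j\exp(\beta w_j\cdot f+\tau_j)}.$$
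*The softmax loss $\mathcal L$ is the mean of $\ell_c(f_{c,i})$ with $\tau=0$. The loss $\mathcal L_{\rm bias}$ is the same mean with $\tau$ trainable.*

**Definition 2.** *A configuration is stable if the Riemannian gradient vanishes and the Hessian is positive semidefinite. Its gap is $\Gamma=\max_{c,i}|f_{c,i}-w_c|$.*

Every local minimizer is stable. We write $\operatorname{avg}$ or a bar for a mean, and $t^\pm=\max(\pm t,0)$.

## 2.2 Earlier Results on the Gap

**Fixed proxies.** Lee [1] bounds the gap at $\beta=1$ and proposes a penalty on $|\bar w|$. The upper bound there for the squared gap is always at least $2-2/\sqrt e$, so it cannot show that the gap is small.

**Global minimizers.** The equality $\Gamma=0$ is called self-duality in neural collapse [4]. It holds at global minimizers when $C\le D+1$ [5], and biases then make no difference [6]. For more classes, [7, 8] study global minimizers in the limit $\beta\to\infty$.

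**Local minimizers.** Building on [9], Yaras et al. [10] prove that all local minimizers are global when $D>C$ and $\beta$ is below a multiple of $D$. They leave $D\ll C$ open.

Averaging the Hessian over random directions, as in Proposition 2, follows Mei et al. [11]. The use of a spare dimension in Proposition 3 follows [9, 10]. The signed affine subspaces of Chapter 4 were suggested by the minimal vectors of the Barnes–Wall lattices [12].

# Chapter 3. Analysis of Softmax-Loss

This chapter examines the following statement.

**Assumption:** The gap $\Gamma$ is small at every local minimizer.

Throughout, $\beta<(D-1)/2$, and we put
$$\varepsilon=\frac{\beta}{D-2}<1,\qquad\kappa=\beta\varepsilon,\qquad n=C-1 .$$

## 3.1 Location of Features and Proxies at Stable Points

**Proposition 1.** *At a stable point of $\mathcal L$ or $\mathcal L_{\rm bias}$, the function $\ell_c$ has a unique minimizer $x_c$ on the sphere, and all features of class $c$ equal $x_c$.*

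*Proof.* Suppose first that all proxies equal $w$. Then the feature block of the Hessian is zero. For a unit $v\perp f_{c,1},w$, the mixed derivative in $f_{c,1}$ and $w_c$ along $v$ is nonzero. This contradicts stability.

Let $f$ be a feature of class $c$, and let $m$ be the mean of the proxies under its softmax distribution. Stationarity gives $w_c-m=\lambda f$, and $\lambda\ne0$ because $|m|<1$. Put $t=w_c\cdot f$ and $t'=m\cdot f$, so $\lambda=t-t'$.

The Hessian of $\ell_c$ on $f^\perp$ is $\beta^2\operatorname{Cov}(w)+\beta\lambda I$. The vectors $m$ and $w_c$ have the same projection on $f^\perp$. Hence the trace of the covariance there is
$$t^2-\mathbb E(w\cdot f)^2\le\lambda(t+t').$$
So $\lambda\,[\beta(t+t')+D-1]\ge0$, which forces $\lambda>0$. Convexity of $\ell_c$ on $\mathbb R^D$ gives $\ell_c(f')\ge\ell_c(f)+\beta\lambda(1-f\cdot f')$ for every unit $f'$. □

We may therefore work with one feature $x_c$ per class. Let $P_{cj}$ be the softmax probability of class $j$ at $x_c$, and put
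$$t_{cj}=x_c\cdot w_j,\quad t_c=t_{cc},\quad d_c=w_c-x_c,\quad q_c=\sum_{j\ne c}P_{cj},\quad r_c=\sum_{j\ne c}P_{jc}.$$
The Lagrange conditions are
$$w_c-\sum_jP_{cj}w_j=\lambda_cx_c,\qquad x_c-\sum_jP_{jc}x_j=\mu_cw_c.\tag{3.1}$$
The first is Proposition 3 of [1]. They imply $\sum\lambda_c=\sum\mu_c$ and $\sum\mu_cw_c=0$. Also $\sum q_c=\sum r_c$.

**Proposition 2.** *At a stable point of either loss, every class satisfies*
$$q_c|d_c|^2\le\sum_{j\ne c}P_{cj}(\varepsilon-t_{cj})+\sum_{j\ne c}P_{jc}(\varepsilon-t_{jc}).\tag{3.2}$$
*Equivalently,*
$$\lambda_c+\mu_c\ge2q_c-\varepsilon(q_c+r_c).\tag{3.3}$$

*Proof.* Let $v$ be a uniform unit vector in a $(D-2)$-dimensional space orthogonal to $x_c$ and $w_c$. Move both vectors along great circles with velocity $v$. Then $t_c'=0$ and $t_c''=|d_c|^2$. For $j\ne c$ we have $t_{cj}''=-t_{cj}$ and $\mathbb E(t_{cj}')^2\le1/(D-2)$, and likewise for $t_{jc}$. Bounding variances by second moments gives
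$$\mathbb E\ell_c''\le\beta\sum_{j\ne c}P_{cj}(\varepsilon-t_{cj}-|d_c|^2),\qquad\mathbb E\ell_j''\le\beta P_{jc}(\varepsilon-t_{jc}).$$
The sum over all classes is nonnegative, which is (3.2). Inner products of (3.1) with $x_c$ and $w_c$ turn it into (3.3). □

For the loss $\mathcal L$, define
$$\varphi_c=\log\operatorname*{avg}_{j\ne c}e^{\beta t_{cj}},\qquad T_c=\varphi_c+\tfrac\beta2|d_c|^2,\qquad h(T)=\log(1+ne^{T-\beta}).$$
Then $\ell_c(x_c)=h(T_c)$ and $q_c=h'(T_c)$. Nonnegativity of relative entropy gives
$$\beta\sum_{j\ne c}P_{cj}t_{cj}\ge q_c\varphi_c,\qquad\text{that is,}\qquad\lambda_c\le q_c(1-T_c/\beta).\tag{3.4}$$
For any set of $k\ge2$ classes, with all means taken over that set, direct expansion gives
$$\operatorname*{avg}_{c\ne j}(t_c-t_{cj})=\frac k{k-1}\Big(1-\tfrac12\big[|\bar x|^2+|\bar w|^2+\operatorname{avg}|d_c-\bar d|^2\big]\Big).\tag{3.5}$$

**Proposition 3.** *At a stable point of $\mathcal L$,*
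$$\sum_cq_c(T_c-\kappa)\le0,\qquad\mathcal L\le h(\kappa),\qquad\bar T\le\kappa,$$
$$|\bar x|^2+|\bar w|^2\le2(\varepsilon+1/C),\qquad\operatorname{avg}|d_c|^2\le4(\varepsilon+1/C).$$
*If $2C<D$, then $\Gamma=0$.*

*Proof.* Summing (3.3) gives $\sum\lambda_c\ge(1-\varepsilon)\sum q_c$. With (3.4), this is the first claim. Convexity gives $h(T_c)\le h(\kappa)+q_c(T_c-\kappa)$, so $h(\bar T)\le\mathcal L\le h(\kappa)$.

By Jensen's inequality, $\bar T\ge\beta-\beta\operatorname{avg}_{c\ne j}(t_c-t_{cj})$. So the square bracket in (3.5), taken over all classes, is at most $2-2(1-\varepsilon)n/C$. The next two claims follow.

If $2C<D$, take a unit $v$ orthogonal to all features and proxies. Give $x_c$ and $w_c$ the velocity $a_cv$, where the $a_c$ are random with $\mathbb Ea_c^2=1$ and $\mathbb Ea_ca_j=-1/n$. All $t_{cj}'$ vanish, and stability gives $\sum\lambda_c\ge(1+1/n)\sum q_c$. The preceding argument with $-1/n$ in place of $\varepsilon$ makes the bracket zero. □

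## 3.2 The Threshold for the Gap

Proposition 3 shows that the *average* gap is small whenever $\beta=o(D)$. The *largest* gap behaves differently. We begin with the lower bound.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Fix $\gamma\ge300$ and put $\beta=\sqrt{\gamma D\log D}$. Let $D\to\infty$ through multiples of $p^{12}$, where $p=(0.9+o(1))\sqrt{\gamma\log D}$ is prime.*

*For all large such $D$ and every $C\ge e^{K\beta}$, the loss $\mathcal L$ has a local minimizer with $|\bar w|\le D^{-4}$ at which a fraction $D^{-0.4\gamma-0.75+o(1)}$ of the classes satisfy $x_c\cdot w_c=o(1)$. In particular, $\Gamma\ge\sqrt2-o(1)$.*

By the prime number theorem, such a $D$ lies within $O(\log^6D_0)$ of every large $D_0$. The proof occupies Chapter 4. The upper bound needs a lemma. Put $L=\max_c\varphi_c^-$.

**Lemma 1.** *Let $D$ be large and $\beta^2\le\frac1{20}D\log D$. At a stable point of $\mathcal L$ with $n\ge D^2e^L$, we have $L\le5\kappa+O(1)$.*

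*Proof.* We show that the weights $\pi_c=q_c/\sum_jq_j$ are well spread and nearly center the proxies.

Suppose that $k$ classes have $T_c<0$. If $k\ge2$, keep only these classes in the sum defining $\varphi_c$. Jensen's inequality and (3.5) give
$$\sum_cT_c^-\le k\log\frac n{k-1}+\frac{\beta k}{k-1}\le\frac{2n}e+2\beta\le C.$$
For $k\le1$ the same bound follows from $T_c\ge-\beta$.

The function $\log h'$ is increasing and 1-Lipschitz. Hence $\bar q\ge h'(0)/e$ and $C\pi_c\le e^{1+T_c^+}$. With Proposition 3, this gives
$$\sum\pi_cT_c^-\le3,\qquad\sum\pi_cT_c^+\le\kappa+3,\qquad\sum\pi_c\log(C\pi_c)\le\kappa+4.\tag{3.6}$$

By (3.3) and (3.4), $\mu_c-q_c\ge q_cT_c/\beta-\varepsilon(q_c+r_c)$. Therefore
$$\beta\sum(\mu_c-q_c)^-\le(2\kappa+3)\sum q_c .$$
Also $\beta\sum(\mu_c-q_c)=\beta\sum(\lambda_c-q_c)\le3\sum q_c$. Since $\sum\mu_cw_c=0$,
$$\beta\Big|\sum\pi_cw_c\Big|\le\frac{\beta\sum|\mu_c-q_c|}{\sum q_c}\le4\kappa+9.\tag{3.7}$$

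Put $Z_j=e^{\beta t_j}+ne^{\varphi_j}$, so that $1/Z_j\le q_je^L/n$. Since $\beta(\varepsilon-t)e^{\beta t}\le e^\kappa$ for all $t$, (3.2) and (3.4) give
$$q_c(T_c-\kappa)\le\frac{e^{\kappa+L}}n\sum_jq_j .$$
Thus $\pi_c\le e^{\kappa+L}/n$ if $T_c\ge\kappa+1$. Otherwise $\pi_c\le e^{\kappa+2}/C$. In both cases $\pi_c\le1/D$.

Finally, apply Jensen's inequality with the weights $\pi_j'=\pi_j/(1-\pi_c)$ for $j\ne c$. By (3.6) and (3.7),
$$\varphi_c\ge\beta x_c\cdot\sum_{j\ne c}\pi_j'w_j-\sum_{j\ne c}\pi_j'\log(n\pi_j')\ge-5\kappa-O(1).\qquad\square$$

**Theorem 2.** *For every $C$, every stable point of $\mathcal L$ satisfies the following, with absolute implied constants.*

*(a) $\Gamma^2=O\big(\sqrt{(\beta+1)/D}+(\log C)/\beta\big)$.*

*(b) If $\beta^2\le\frac1{20}D\log D$, then $\Gamma^2=O(D^{-1/5})$.*

*Proof.* We may assume that $D$ is large and, by Proposition 3, that $C\ge D/2$. Put $\sigma=\sqrt{(\beta+1)/D}$. The means of the features and of the proxies have norm $O(\sigma)$, even with one class left out. Jensen's inequality gives $L=O(\beta\sigma)$.

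(a) The claim is trivial if $2\log C+\kappa\ge\beta$. Otherwise
$$h(T_c)\le Ch(\kappa)\le Cne^{\kappa-\beta}\le1 .$$
Then $ne^{T_c-\beta}\le2h(T_c)$, so $T_c\le\kappa+\log2C$. Now use $\beta|d_c|^2/2\le T_c+L$.

(b) Let $c$ have the largest gap, and hence the smallest $t_c$. Then
$$Z_j\ge e^{\beta t_c}+ne^{-L},\qquad q_c\ge\frac{ne^{-L}}{e^{\beta t_c}+ne^{-L}} .$$
So $\omega_j=n/(q_cZ_j)$ is at most $e^L$. Dividing (3.2) by $q_c$ and using (3.4) gives
$$\Gamma^2\le O(\sigma)+\operatorname*{avg}_{j\ne c}\omega_je^{\beta t_{jc}}(\varepsilon-t_{jc})\le O(\sigma)+\frac{e^{\kappa+L}}\beta.\tag{3.8}$$
Here $\sigma=O(D^{-1/5})$. There are three cases.

*Case $\beta\ge D^{1/3}$.* If $n<D^2e^L$, part (a) suffices. Otherwise Lemma 1 bounds the last term of (3.8) by $O(e^{6\kappa}/\beta)$. This is $O(D^{-1/3})$ for $\beta\le\sqrt D$, and $O(D^{3/10-1/2})$ for $\beta\ge\sqrt D$.

*Case $D^{1/5}\le\beta\le D^{1/3}$.* Here $\kappa+L=O(1)$, and (3.8) suffices.

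*Case $\beta\le D^{1/5}$.* Here $\kappa+L=O(D^{-1/5})$. In the middle expression of (3.8), use $e^{\beta t}(\varepsilon-t)\le e^\kappa(\varepsilon-t)$, which holds for all $t$. The constant $\omega=n/(q_c(e^\beta+n))$ is also at most $e^L$, and
$$|\omega_j-\omega|\le e^L\big(\tfrac\beta2|d_j|^2+|\varphi_j|\big)\le e^L(T_j+2L).$$
Replacing $\omega_j$ by $\omega$ therefore costs $O(\kappa+L)$. What remains is $e^\kappa\omega(\varepsilon-w_c\cdot\operatorname{avg}_{j\ne c}x_j)=O(\sigma)$. □

## 3.3 Improving Softmax Loss

The proxies in Theorem 1 are almost perfectly centered, so a small $|\bar w|$ does not certify a small gap. By (3.2), the danger comes from a class whose proxy receives much more probability than its feature gives away. Trainable biases rule this out.

**Theorem 3.** *For every $C$ and every $\beta<(D-1)/2$, every stable point of $\mathcal L_{\rm bias}$ has $\Gamma=0$.*

*Proof.* Stationarity in $\tau$ gives $r_c=q_c$. So $P$ is doubly stochastic, and (3.3) gives $\lambda_c+\mu_c>0$. In the relative entropy of $P$ with respect to its transpose, the biases and normalizers cancel:
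$$0\le\frac1\beta\sum_{c,j}P_{cj}\log\frac{P_{cj}}{P_{jc}}=\sum_{c,j}P_{cj}(t_{cj}-t_{jc})=\sum_{c,j}P_{cj}\,(x_c\cdot d_j-d_c\cdot w_j+d_c\cdot d_j).$$
We have $w_c\cdot d_c=-x_c\cdot d_c=|d_c|^2/2$. By (3.1), the first two terms sum to $-\frac12\sum(2+\lambda_c+\mu_c)|d_c|^2$. The third is at most $\sum|d_c|^2$. Hence $\sum(\lambda_c+\mu_c)|d_c|^2\le0$. □

# Chapter 4. Construction of the Local Minimizer

This chapter proves Theorem 1. Most classes, called *light*, lie at points called *sites*. The remaining proxies are stacked at a few points called *hubs*. Sites and hubs hold each other in place by repulsion. Proxies in one stack cannot separate, so their features turn sideways to tell them apart.

Notation is local to this chapter. Put $s=\beta/\sqrt D$, so that $p=(0.9+o(1))s$. A quantity is *negligible* if it is $O(e^{-D^{1/5}})$. Arrays carry the Frobenius norm.

## 4.1 Sites and Hubs

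Let $G=\mathbb F_p^{12}$, $m=|G|=D^{o(1)}$ and $N=\lceil p^{5/2}\rceil$.

**Lemma 2.** *There are linear maps $\psi_1,\dots,\psi_N:G\to\mathbb F_p^3$ such that:*

1. *$(\psi_i,\psi_j)$ is onto $\mathbb F_p^6$ for $i\ne j$;*
2. *each nonzero vector lies in at most 24 of the kernels;*
3. *for all $z$ and all $v\ne0$, we have $\psi_j(z)\in\mathbb F_p\psi_j(v)$ for at least $(1-p^{-1/8})N/p^2$ indices $j$.*

*Proof.* Choose the maps independently and uniformly. Property 1 fails with probability $O(N^2p^{-7})$. Property 2 fails with probability at most $p^{12}(Np^{-3})^{25}$. The event in property 3 has probability at least $(1-p^{-3})p^{-2}$ for each $j$. By Chernoff's bound, property 3 fails with probability at most $p^{24}e^{-\Omega(p^{1/4})}$. All three bounds tend to zero. □

Let $\mathcal D\subset G$ be the complement of the union of the kernels, so $|\mathcal D|=(1-o(1))m$. Suppose that $Y\supset\ker\psi_j$ is a subspace of codimension 2. By property 1, it meets every other kernel in codimension 5. Hence
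$$|Y\cap\mathcal D|=(1-o(1))m/p^2.\tag{4.1}$$

Divide the $D$ coordinates into blocks, each a copy of $G$. Define two independent random vectors.

* **Sites.** Independently in each block, choose a uniform $j$ and a uniform fibre of $\psi_j$. Let $S$ be the union of these fibres. Let $y$ have entries $\pm p^{3/2}$ on $S$, with independent uniform signs, and zero elsewhere. The site is $b=y/\sqrt D$.
* **Hubs.** Choose a uniform block and a uniform affine line $L$ in it with direction in $\mathcal D$. Let $a$ have entries $\pm p^{-1/2}$ on $L$, with independent uniform signs, and zero elsewhere.

Both $a$ and $b$ are centered unit vectors with covariance $I/D$. The set $\mathcal A$ of hubs has size $D^{1+o(1)}$. Distinct hubs have inner product at most $1-2/p$.

A line $L$ meets $S$ at most once. Thus $u=a\cdot y$ lies in $\{0,\pm p\}$, and $u^2=\sum_xa_x^2y_x^2$. Also $\mathbb E[u^2|a]=\mathbb E[u^2|y]=1$ and $\beta a\cdot b=su$. Put $Z_A=\mathbb Ee^{su}=D^{0.9\gamma+o(1)}$. Interpolating at the three values of $u$ gives
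$$e^{su}/Z_A=c_0+c_1pu+c_2u^2\le2p^2,\qquad c_0=1/Z_A,\quad c_1,c_2=1-o(1).\tag{4.2}$$
Write $\mathbb E_*$ for expectation with this density, and put $\bar u=c_1p$.

Let $b'=y'/\sqrt D$ be an independent site, and put $Z_B=\mathbb Ee^{\beta b\cdot b'}$ and $k(x,w)=e^{\beta x\cdot w}/Z_B$. Write $\mathbb E_k$ for expectation with density $k(b,b')$.

**Lemma 3.** *(a) We have $\mathbb E_*[y|a]=\bar ua$ and $\mathbb E_*[a|y]=\bar uy/D$. The matrices $V=\mathbb E_*[yy^\top|a]$ and $D\,\mathbb E_*[aa^\top|y]$ are diagonal. Their diagonal entries are $(1-o(1))p^2$ on the support of the conditioning vector, and at least $1-o(1)$ elsewhere. Outside the block of $a$, $V_{zz}=1$.*

*(b) We have $\mathbb E[k(b,b')|b]=1$, and $\mathbb E[e^{t\beta b\cdot b'}|b]=e^{t^2s^2/2+o(1)}$ for fixed $t$. Moreover $\mathbb E_k[b'|b]=\varepsilon'b$, where $\varepsilon'=(\beta/D)(1+O(D^{-1+o(1)}))$. In operator norm, $\operatorname{Cov}_k(y'|b)=I+O(D^{-1+o(1)})$.*

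*Proof.* (a) The means and the diagonal form follow from (4.2) and the independent signs. For the entries, note that
$$\mathbb E[u^2y_z^2|a]=p^2\Pr(S\text{ meets }L\mid L,\ z\in S),$$
$$D\,\mathbb E[u^2a_z^2|y]=p^2\Pr(L\text{ meets }S\mid S,\ z\in L).$$
Property 3 bounds the first probability. For $z\notin S$, a line through $z$ meets $S$ exactly when its direction lies in a certain subspace $Y(S,z)\supset\ker\psi_j$ of codimension 2. So (4.1) bounds the second.

(b) The density factors over the blocks. Fibres of different maps share exactly $p^6$ points, and fibres of one map are equal or disjoint. Hence the normalizer does not depend on $b$. For the same reason, the tilted mean of $y'_z$ is the same multiple of $y_z$ for all $z\in S$. It is zero for $z\notin S$.

In each block the exponent is an odd function of $y'$, bounded by $\beta m/D=D^{-1/2+o(1)}$, with variance $m\beta^2/D^2$. Taylor expansion gives the estimates. □

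Put $M=Z_A/Z_B=D^{0.4\gamma+o(1)}\ge D^{119}$. Assign $J=\lfloor D^{-3/4}C/(M|\mathcal A|)\rfloor$ classes to each hub. The other $C_0$ classes are light. Set
$$\varpi=\frac{J|\mathcal A|}{C_0},\qquad\eta=\frac{\varpi M}{1+\varpi M}=(1+o(1))D^{-3/4}.$$

## 4.2 Stability of the Reference Configuration

For any configuration, define
$$Z(x)=\operatorname*{avg}_{\rm light}k(x,w_c)+\varpi\operatorname*{avg}_{\rm hub}k(x,w_c),\qquad g(w)=\operatorname*{avg}_{\rm light}\frac{k(x_c,w)}{Z(x_c)},$$
$$F=\operatorname*{avg}_{\rm light}\big[-\beta x_c\cdot w_c+\log Z(x_c)\big],\qquad R=\Big\|\operatorname*{avg}_{\rm light}(x_cb_c^\top-b_cx_c^\top)\Big\|^2 .$$
Here $b_c$ is the site of class $c$. Up to a constant, $F$ is the mean loss of the light classes. The term $R$ only serves to fix a rotation.

In the *reference configuration*, each light class has $x_c=w_c=b_c$, and each hub proxy lies at its hub. Let $\xi,\zeta,\alpha$ be tangent displacements of the light features, light proxies and hub proxies. We use root mean square norms and put $\nu^2=\|\xi\|^2+\|\zeta\|^2+\|\alpha\|^2$. Primes on $F$ and $R$ denote derivatives along the corresponding geodesics.

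In this section the light classes have exactly the distribution of $b$. We call this the *ideal* model. By Lemma 3, the function $-\beta x\cdot w+\log Z(x)+g(w)$ is stationary at $(b,b)$. Its Hessian there satisfies
$$H_b(\xi,\zeta)\ge\beta|\xi-\zeta|^2+\tfrac1{11}\eta s^2|\xi|^2-D^{-1+o(1)}(|\xi|^2+|\zeta|^2)\ge\eta(|\xi|^2+|\zeta|^2).\tag{4.3}$$
Indeed, the sites contribute $s^2\xi^\top\operatorname{Cov}_k(y'|b)\xi-\beta\varepsilon'|\xi|^2$ and the same form in $\zeta$, and the leading terms cancel.

Likewise $g$ is stationary at each hub $a$. Its Hessian on $a^\perp$ is $h_0H$, where
$$h_0=(1-\eta)Ms(s-\bar u),\qquad H=I+\frac s{s-\bar u}(V-I)\succeq(1-o(1))I.\tag{4.4}$$
Thus no single class can escape. The next statement excludes collective motions.

**Proposition 4.** *In the ideal model, the reference configuration is stationary for $F+R$, and $(F+R)''\ge\nu^2/D$.*

*Proof.* Stationarity was shown above. Infinitesimal rotations therefore lie in the kernel of $F''$. Subtract the rotation that makes $\mathbb E[\xi b^\top]$ symmetric. If its generator is $\Omega$, its squared norm is $3\|\Omega\|^2/D$, while $R''=8\|\Omega\|^2/D^2$. So it suffices to prove $F''\ge\eta\nu^2$ when $\mathbb E[\xi b^\top]$ is symmetric.

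Let $\theta=\beta x\cdot w$ be the logit between a light feature and a second, varying proxy. Then
$$F''=\beta\|\xi-\zeta\|^2+(1-\eta)\mathbb E_k[\theta''+\theta'^2]+\eta\,\mathbb E_*[\theta''+\theta'^2]-\|(1-\eta)U_B+\eta U_A\|^2,\tag{4.5}$$
where $U_B=\mathbb E_k[\theta'|b]$ and $U_A=s\,\mathbb E_*[\alpha\cdot y|y]$. The last square is at most $2\|U_B\|^2+4\eta^2p^2s^2\|\alpha\|^2$.

*Step 1: interaction between sites.* Write $k(x,w)=\langle\Psi(x),\Psi(w)\rangle$ in a Hilbert space, and put $\hat\xi=\mathbb E[d\Psi(b)\xi]$. By Lemma 3(b),
$$\mathbb E_k[\theta''+\theta'^2]=2\langle\hat\xi,\hat\zeta\rangle+o(\eta)\nu^2 .$$
For $d=\xi-\zeta$, the Cauchy–Schwarz inequality gives
$$|\hat d|^2=\mathbb E_k\big[\beta\,d(b)\cdot d(b')+\beta^2(d(b)\cdot b')(b\cdot d(b'))\big]\le(\beta+2s^2)\|d\|^2 .$$
Also $2\langle\hat\xi,\hat\zeta\rangle\ge\frac12(|\hat\xi|^2+|\hat\zeta|^2)-\frac34|\hat d|^2$.

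The function $U_B=\langle\Psi(b),\hat\zeta\rangle$ has mean zero. The kernel $k$ is a tensor product of symmetric Markov kernels with densities $1+o(1)$. Its norm on functions of mean zero is thus $o(1)$, so $\|U_B\|^2=o(|\hat\zeta|^2)$. Hence
$$F''\ge\tfrac13|\hat\xi|^2+\tfrac\beta5\|\xi-\zeta\|^2+\eta\,\mathbb E_*[\theta''+\theta'^2]-o(\eta)\nu^2.\tag{4.6}$$

*Step 2: moments of the sites.* Let $\chi=\sqrt D\,\xi$ be the displacement of $y$, and let $\Delta_l$ be the first variation of $\mathbb E\,y^{\otimes l}$. By the Funk–Hecke formula [13], the kernel $e^{\beta x\cdot w}$ acts on spherical harmonics of degree $l$ with the positive eigenvalue
$$\sum_{i\ge0}\frac{(\beta/2)^{2i+l}}{i!\,(D/2)_{i+l}},$$
where $(\cdot)_i$ is the rising factorial. For $l\le3$ this is $(1+o(1))(\beta/D)^lZ_B$.

For a symmetric traceless tensor $\Theta$ of order $l\le3$, the harmonic $\langle\Theta,(\sqrt Dx)^{\otimes l}\rangle$ has mean square $(1+o(1))\,l!\,\|\Theta\|^2$ on the sphere. So the traceless part of $\Delta_l$ has norm $O((D/\beta)^{l/2}|\hat\xi|)$. Since $|y|^2=D$, the traces of $\Delta_2$ and $\Delta_3$ are $0$ and $D\Delta_1$. The trace part of $\Delta_3$ therefore has norm $O(\sqrt D\|\Delta_1\|)$. We obtain
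$$\|\Delta_l\|\le D^{l/4+o(1)}|\hat\xi|\qquad(l=1,2,3).\tag{4.7}$$
Below, $\Pi$ denotes any quantity bounded by $D^{1/4+o(1)}|\hat\xi|$.

*Step 3: interaction with hubs.* Let $\xi^\circ$ be the restriction of $\xi$ to $S$, and put $\|\xi\|_+^2=\|\xi\|^2+p^2\|\xi^\circ\|^2$. Here
$$\theta'=s(\alpha\cdot y+a\cdot\chi),\qquad\theta''=2s\,\alpha\cdot\chi-su(|\alpha|^2+|\xi|^2).$$
Lemma 3(a) gives
$$\mathbb E_*[\theta''+\theta'^2]\ge\tfrac{s^2}{11}(\|\alpha\|^2+\|\xi\|_+^2)+2s^2X_1+2sX_2,\tag{4.8}$$
where $X_1=\mathbb E_*[(\alpha\cdot y)(a\cdot\chi)]$ and $X_2=\mathbb E_*[\alpha\cdot\chi]$. We claim that
$$|X_1|+|X_2|/p\le\|\alpha\|\big(o(1)\|\xi\|_++\Pi\big).\tag{4.9}$$
Since $\eta s^2\Pi^2\le D^{-1/4+o(1)}|\hat\xi|^2$, the bounds (4.6), (4.8) and (4.9) imply $F''\ge\eta\nu^2$. It remains to prove (4.9). We expand the density by (4.2). The $c_0$ terms are $o(\|\alpha\|\|\xi\|)$.

*Step 4: coefficient arrays.* In Steps 4 to 6, the letters $x,x',z,z'$ denote coordinates. Define
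$$A^1_{zx}=\mathbb E[\alpha_za_x],\qquad A^2_{z;xx'}=\mathbb E[\alpha_za_xa_{x'}],$$
$$B^1_{zx}=\mathbb E[\chi_zy_x],\qquad B^2_{z;xx'}=\mathbb E[\chi_zy_xy_{x'}],\qquad B^\circ_{xz}=B^2_{x;xz}.$$
Bessel's inequality gives $\|A^1\|\le\|\alpha\|/\sqrt D$, and symmetry gives $B^1=\Delta_2/2$. So
$$\|A^1\|\|B^1\|\le\|\alpha\|\Pi.\tag{4.10}$$

The functions $y_xy_{x'}$, over unordered pairs $x\ne x'$, are orthogonal. Their squared norms are $O(p^{1/2})$ by property 2. The array $B^\circ$ depends only on $\xi^\circ$. Moreover
$$3B^\circ_{xx}=(\Delta_3)_{xxx},\qquad B^2_{z;xx}=(\Delta_3)_{zxx}-2B^\circ_{xz}.\tag{4.11}$$
Bessel's inequality and (4.7) now give
$$\|B^\circ\|/\sqrt D\le O(p^{1/4})\|\xi^\circ\|+\Pi,\qquad\|B^2\|/\sqrt D\le O(p^{1/4})\|\xi\|+\Pi.\tag{4.12}$$

The functions $a_xa_{x'}$, over unordered pairs $x\ne x'$, are orthogonal with squared norms at most $2/(Dm)$. So the part of $A^2$ with $x\ne x'$ has norm $O(\|\alpha\|/\sqrt{Dm})$.

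The matrix $\mathbb E[a_x^2a_{x'}^2]$ is diagonalized by the characters of the blocks. The eigenvalue of a character is $1/D$ times the probability that it is constant on a random line of its block. This is $1/D$ for the trivial character and at most $2/(pD)$ for the others. Therefore every array $B$ satisfies
$$\Big|\sum_{x,z}A^2_{z;xx}B_{xz}\Big|\le\|\alpha\|\|B\|/\sqrt D.\tag{4.13}$$
The bound gains a factor $\sqrt{2/p}$ if $B_{xz}$ sums to zero over $x$ in each block.

*Step 5: the term $X_2$ and the $c_1$ part of $X_1$.* Apart from its $c_0$ term,
$$X_2=c_1p\langle A^1,B^1\rangle+c_2\sum_{x,z}A^2_{z;xx}B^2_{z;xx}.$$
By (4.10), (4.12) and (4.13), this is at most $\|\alpha\|(O(p^{1/4})\|\xi\|+\Pi)$ in absolute value.

The $c_1$ part of $X_1$ is $c_1p\sum A^2_{z;z'x}B^2_{z';zx}$. The terms with $z'\ne x$ contribute $O(p\|\alpha\|\|B^2\|/\sqrt{Dm})$, which satisfies (4.9). The others give $c_1p\sum A^2_{z;xx}B^\circ_{xz}$.

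Split $B^\circ$ into its block averages in $x$ and a remainder. The block average of $B^2_{z;xx}$ is $(\Delta_1)_z$. So by (4.11), the first piece has norm at most $\|\Delta_3\|+\sqrt D\|\Delta_1\|$, and it contributes $\|\alpha\|\Pi$. By the improved form of (4.13), the remainder contributes $\|\alpha\|(O(p^{3/4})\|\xi^\circ\|+\Pi)$. Both satisfy (4.9).

*Step 6: the $c_2$ part of $X_1$.* Since $u^2$ depends only on $L$ and $S$, this part is $c_2\sum_{z,z'}\mathbb E[u^2\tilde A_{zz'}\tilde B_{zz'}]$, where
$$\tilde A_{zz'}=\mathbb E[\alpha_za_{z'}|L],\qquad\tilde B_{zz'}=\mathbb E[\chi_{z'}y_z|S].$$
Bessel's inequality for the signs gives
$$\sum\mathbb E\tilde A_{zz'}^2\le\|\alpha\|^2/p,\qquad\sum\mathbb E\tilde B_{zz'}^2\le p^3D\|\xi\|^2.$$
The second bound holds with $\xi^\circ$ when each $\tilde B_{zz'}$ is restricted to the event $z'\in S$.

By (4.10), we may replace $u^2$ by $u^2-1$. We may also drop the terms with $z=z'$, since $u^2=p^2$ wherever they are nonzero.

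Fix $z\ne z'$. The factor $\tilde A_{zz'}$ is supported on the event $z'\in L$, of probability $p/D$. The factor $\tilde B_{zz'}$ is supported on the event $z\in S$, of probability $p^{-3}$. Condition on these two events. If the kernel $u^2-1$ then has operator norm at most $\varrho$ for all $z\ne z'$, the whole sum is at most $\varrho\|\alpha\|\|\xi\|$. We apply this to two parts of the kernel.

* On the event $z'\in S$, the kernel equals $p^2-1$. This event has conditional probability at most $24/N$. The contribution is $O(p^{3/4})\|\alpha\|\|\xi^\circ\|$.
* On the event $z'\notin S$, the kernel is $p^2\mathbf 1[v\in Y(S,z')]-1$, where $v$ is the direction of $L$. For uniform $v\in G$, these functions have mean zero and norm at most $p$. By property 1, those belonging to different indices $j$ are orthogonal. The index $j$ is uniform given $z\in S$, so the operator norm is at most $p/\sqrt N$. Restricting $v$ to $\mathcal D$ costs a factor $1+o(1)$. The contribution is $O(p^{-1/4})\|\alpha\|\|\xi\|$.

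This proves (4.9). □

## 4.3 The Number of Classes

We now replace the ideal distribution by $C_0$ sampled sites.

**Lemma 4.** *If $K$ is a large absolute constant, the sites can be chosen so that the following hold at the reference configuration.*

*(a) The means of $b$ and $bb^\top$ differ negligibly from their ideal values. So do $Z$, $g$ and $\operatorname{avg}_{\rm light}k(\cdot,b_c)^{4/3}$, uniformly and with three derivatives. In particular, the gradient of $F$ is negligible.*

*(b) $(F+R)''\ge\nu^2/(2D)$.*

*Proof.* Sample the sites independently. Consider any fixed number of Hilbert-space-valued functions of $b$, each of norm $e^{O(\beta)}$. By Chebyshev's inequality, some sample approximates all their means within $e^{O(\beta)}C_0^{-1/2}$. Apply this to $b$, $bb^\top$, $\Psi$, $\Psi/Z$ and the feature map of $k^{4/3}$, with the ideal $Z$. Since $Z\ge e^{-O(\beta)}$ and $C_0\ge e^{K\beta}/2$, part (a) follows.

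For (b), put $\dot{\mathbf m}=\operatorname{avg}d\Psi\,\zeta+\varpi\operatorname{avg}d\Psi\,\alpha$. Then
$$F''=\operatorname{avg}H_b(\xi,\zeta)+\varpi\operatorname{avg}\nabla^2g(\alpha,\alpha)+2\langle\operatorname{avg}d(\Psi/Z)\xi,\dot{\mathbf m}\rangle-\operatorname{avg}\langle\Psi/Z,\dot{\mathbf m}\rangle^2 .$$
Include $(\Psi/Z)^{\otimes2}$ in the list of functions. Up to a negligible multiple of $\nu^2$, both models then have
$$(F+R)''-\nu^2/D=\operatorname{avg}\tilde H_b(\xi,\zeta)+Q\big(\alpha,\operatorname{avg}T_b(\xi,\zeta)\big).$$
Here $\tilde H_b=H_b-I/D\succeq\eta I/2$, the map $T_b(\xi,\zeta)=(d(\Psi/Z)\xi,\,d\Psi\,\zeta,\,\xi b^\top)$ is linear, and $Q$ is a quadratic form of norm $e^{O(\beta)}$. All three are taken from the ideal model.

Subject to $\operatorname{avg}\tilde H_b\le1$, the possible values of $\operatorname{avg}T_b(\xi,\zeta)$ form the image of the unit ball under $\Sigma^{1/2}$, where $\Sigma=\operatorname{avg}T_b\tilde H_b^{-1}T_b^*$. Include this mean in the list too. Positive operators satisfy $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$ [14]. So the two images are within $e^{O(\beta)}C_0^{-1/4}$ of each other, and Proposition 4 transfers with negligible error. □

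## 4.4 Proof of Theorem 1

It suffices to treat one sample per class. With more samples, $\mathcal L$ is a mean of one-sample losses sharing their proxies, so repeating the features preserves a local minimum.

Put $r=D^{-4}$ and use exponential coordinates at the reference configuration. Let $\mathcal R$ be the compact set on which $|(\xi_c,\zeta_c)|\le r$ for each light class and $|\alpha_c|\le r$ for each hub class. The hub features are unrestricted. Take a minimizer on $\mathcal R$ of
$$F+\varpi\operatorname*{avg}_{\rm hub}\ell_c+R=\frac C{C_0}\mathcal L+R+\text{const}.\tag{4.14}$$

*Step 1: the mean displacement.* On $\mathcal R$, the softmax weights of light features change by factors $1+O(\beta r)$. So the cubic Taylor remainder of $F+R$ is $O(\beta^3r\nu^2)=o(\nu^2/D)$. By Lemma 4, $F+R$ exceeds its reference value by at least $\nu^2/(5D)$, up to a negligible error.

Jensen's inequality over each stack gives $\operatorname{avg}_{\rm hub}\ell_c\ge\log J-\beta\|\alpha\|$. At the reference configuration, with hub features at their hubs, this average exceeds $\log J$ negligibly. Comparing the two configurations gives $\nu^2/(5D)\le\varpi\beta\nu$ up to a negligible error. Hence
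$$\nu\le D/M.\tag{4.15}$$

*Step 2: forces on single classes.* Put $g_{\rm hub}(w)=\varpi\operatorname{avg}_{\rm hub}k(x_c,w)/Z(x_c)$. The gradient of $C\mathcal L$ in the variables of one class is the gradient of
$$\Phi(x,w)=-\beta x\cdot w+\log Z(x)+g(w)+g_{\rm hub}(w).$$
For each site $b$, Lemmas 3 and 4 give $\|k(b,\cdot)\|_{4/3}=O(D^{\gamma/6})$. The displacements have $L^4$ norm at most $\nu^{1/2}$. Hölder's inequality gives
$$\operatorname*{avg}_{\rm light}k(b,b_c)(|\xi_c|+|\zeta_c|)\le D^{1/2-\gamma/30+o(1)}\le D^{-9}.$$
Averages of displacements against the density (4.2) are $O(p^2\nu)$, which is smaller.

It follows that $\log Z(x_c)$ changes by $O(\beta(|\xi_c|+D^{-9}))$ for each light class. Within distance $r$ of a site, $\nabla\log Z$ and $\nabla g$ therefore differ from their ideal values by $O(\beta^2D^{-9})\le D^{-7}$. At a hub, $|\nabla g|\le MD^{-7}$. Within distance $r$ of it, the Hessian of $g$ is
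$$h_0H+O(M\beta^3r)=h_0\big(H+O(D^{-2})\big).$$

Near a hub we have $g_{\rm hub}\le2|\mathcal A|$, because each softmax denominator contains the $J$ nearly equal terms of that stack. So the remaining force on a hub proxy is $O(\beta|\mathcal A|)$. By (4.4), the radial derivative is positive when $|\alpha_c|\ge r/2$.

Hence $|\alpha_c|<r/2$, and each hub proxy is stationary. Put $\delta=\beta/h_0\le D^{-118}$. By strong convexity of $g$, each stack has diameter $O(|\mathcal A|\delta)\le D^2\delta$.

*Step 3: the problem solved by a hub feature.* Fix a hub $a$. Bars now denote means over its stack, and $x_\perp$ is the projection of $x$ on $a^\perp$. Write $\alpha=\bar\alpha+\delta v$ with $|v|\le D^2$, and let $w_0$ be the point with coordinate $\bar\alpha$.

Let $e^{-\Lambda(x)}$ be the softmax mass that a feature $x$ gives to this stack. Since $\bar v=0$,
$$\log Z(x)=\text{const}+\beta x\cdot w_0+\Lambda(x)+O(\beta^2D^4\delta^2).$$
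Comparing $x_c$ with $x=a$ gives $\Lambda(x_c)=O(\beta D^2\delta)$ for each class in the stack. The same holds at every hub. So for $|v|\le D^2$, the Euclidean gradient of $g_{\rm hub}$ is $\beta(\bar x+O(D^{-2}))$. Consequently
$$\Phi=\text{const}+\Lambda(x)+\beta\delta\big(E(x,v)+O(D^{-2})\big),$$
where $\beta\delta E(x,v)=\Phi(x,w)-\Phi(x,w_0)$ and, for a fixed vector $\omega\in a^\perp$,
$$\nabla_vE=-x_\perp+\omega+Hv+O\big(D^{-2}(1+|v|)\big).$$

This gradient vanishes at each $(x_c,v_c)$. Averaging over the stack gives $|\omega|=O(1)$, and hence $|v_c|=O(1)$. Averaging again gives $\omega=\bar x_\perp+O(D^{-2})$.

Put $\|x\|_H^2=x_\perp^\top H^{-1}x_\perp$. At $v=H^{-1}(x-\bar x)_\perp$, and also at each $(x_c,v_c)$, we obtain $E=-\frac12\|x-\bar x\|_H^2+O(D^{-2})$.

By $\log(1+t)\le t$, moving class $c$ to such a pair $(x,w)$ increases $C\mathcal L$ by at most $\Phi(x,w)-\Phi(x_c,w_c)+O(1/J)$. Here $1/J$ is negligible. Minimality gives, for every unit $x$,
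$$\|x_c-\bar x\|_H^2\ge\|x-\bar x\|_H^2-\frac{2\Lambda(x)}{\beta\delta}-O(D^{-2}).\tag{4.16}$$

*Step 4: hub features are orthogonal to their proxies.* Let
$$\mathcal K=\{x:\ x\cdot a\ge x\cdot a'\text{ for all }a'\in\mathcal A\}.$$
Since $\Lambda(x_c)=o(1)$, we have $x_c\in\mathcal K$. Let $\mathcal K_0$ be the set of unit vectors in $\mathcal K$ supported on the block of $a$, and put $Q_*=\max_{\mathcal K_0}\|x\|_H^2$.

The vector with entries $\pm m^{-1/2}$ on this block, and with the signs of $a$ on $L$, lies in $\mathcal K_0$. The entries of $V$ sum to $m$ on the block and to $(1-o(1))p^3$ on $L$. Summing over the block outside $L$ gives
$$mQ_*\ge\sum H_{zz}^{-1}\ge\sum(2-H_{zz})=m-p+(10+o(1))p^3\ge m+1.$$
Let $x^{\rm out}$ be the part of $x$ outside the block. There $H=I$, and deleting this part preserves membership in $\mathcal K$. So every unit $x\in\mathcal K$ satisfies
$$\|x\|_H^2\le Q_*-|x^{\rm out}|^2/m.\tag{4.17}$$

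Each $x\in\mathcal K_0$ has $x\cdot a\ge\|x\|_\infty/\sqrt p\ge(pm)^{-1/2}$, while $x\cdot b\le\sqrt{m/D}$ for all sites. The normalization of $x+D^{-1/4}a$ prefers $a$ to every other hub by a margin $D^{-1/4}/p$. So $\Lambda$ is negligible there, and (4.16) gives
$$\|x_c-\bar x\|_H^2\ge\max_{\mathcal K_0}\|x-\bar x\|_H^2-O(D^{-1/4})\ge Q_*+\|\bar x\|_H^2-O(D^{-1/4}).$$
For the last inequality, average over the orbit of a maximizer of $\|x\|_H$. The group is generated by sign changes off $L$ and signed translations along $L$ that fix $a$. It preserves $\mathcal K_0$ and $H$, and it fixes no nonzero vector of $a^\perp$.

By (4.17), the mean of the left side over the stack is at most $Q_*-\|\bar x\|_H^2$. Hence $\|\bar x\|_H=O(D^{-1/8})$. Every class in the stack therefore has
$$\|x_c\|_H^2\ge Q_*-O(D^{-1/8}).\tag{4.18}$$
On the other hand, (4.4) gives $\|x_c\|_H^2\le(1+o(1))(1-(x_c\cdot a)^2)$. Since $Q_*\ge1$, we conclude that $x_c\cdot a=o(1)$, and so $x_c\cdot w_c=o(1)$.

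*Step 5: the constraints are inactive.* By (4.17) and (4.18), each hub feature has $|x_c^{\rm out}|\le D^{-1/16+o(1)}$. Thus $x_c\cdot a\ge\frac12(pm)^{-1/2}$, while $x_c\cdot b\le D^{-1/16+o(1)}$ for every site. So $\nabla g_{\rm hub}$ is negligible near the sites.

Suppose that a light class has $|(\xi_c,\zeta_c)|\ge r/2$. By (4.3) and Step 2, the radial derivative of $C_0$ times (4.14) is at least
$$\eta r/2-O(\beta^3r^2+D^{-7}+\nu)>0,$$
where the term $\nu$ bounds the force from $R$. This contradicts minimality. So all displacements are smaller than $r/2$.

It remains to remove $R$. For every configuration close enough to the minimizer, $\operatorname{avg}_{\rm light}x_cb_c^\top=I/D+O(D/M)$. By polar decomposition, a rotation within $o(r)$ of the identity makes this matrix symmetric. The rotated configuration lies in $\mathcal R$, has $R=0$, and has the same loss. Its loss is therefore at least that of the minimizer.

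We have found a local minimizer of $\mathcal L$. Its hub classes form a fraction $\varpi/(1+\varpi)=D^{-0.4\gamma-0.75+o(1)}$ of all classes. The reference proxies have negligible mean, so $|\bar w|\le r$. □

# Chapter 5. Conclusion

For unconstrained features in high dimension, the softmax loss brings every feature close to its proxy at every local minimizer, for any number of classes, as long as $\beta\le\sqrt{D\log D/20}$. This includes the loss with $\beta=1$ studied in [1]. The guarantee fails at a constant multiple of that scale, and the failure needs a number of classes exponential in $\beta$. Trainable biases give exact alignment up to a scale proportional to $D$.

The constants $1/20$ and $300$ are not optimized, and the exact constant remains open. The construction covers the dimensions and scales stated in Theorem 1. It does not estimate how often training from a random initialization reaches such a minimizer.
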